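# Universal Approximation with Arbitrary and Imprecise Units: Logarithmic Overhead and an Exact Error Threshold for Networks with Shortcut Connections

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We study feedforward networks in which a hidden unit may read the inputs and all earlier units. With any continuous, bounded and nonconstant activation function, such a network emulates a rectified linear unit on [−1, 1] to uniform accuracy ε with O(log(1/ε)) units. In general the logarithm cannot be improved and the shortcut connections cannot be omitted. Moreover, the activation function need not be known accurately. Suppose that weighted sums are exact but an adversary may change the output of every hidden unit by up to η. Then all continuous functions on a cube can be approximated arbitrarily well if and only if η is below an explicit threshold, and the logarithmic bound holds everywhere below it. The threshold lies between one quarter and one half of the range of the activation function, and is one quarter for every monotone one. For bounded Borel activation functions that are not almost everywhere constant, we obtain emulation in $L^p(\mu)$, for every input distribution on a cube, with squared logarithmic overhead.*

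**Keywords**—Feedforward networks, Activation function, Universal approximation, Shortcut connections, Fault tolerance, Network size, Stone–Weierstrass theorem.

## 1. INTRODUCTION

Which activation functions give universal approximation is well understood through the work of Cybenko (1989), Hornik, Stinchcombe, and White (1989), Hornik (1991), and Leshno, Lin, Pinkus, and Schocken (1993), among others. Hornik (1991) proved that every continuous, bounded and nonconstant function will do, and inferred that universality is a property of the architecture. He also warned that his theorems say nothing about efficiency.

Two questions therefore remain about how little the activation function ψ matters. How many additional units can a poor choice of ψ cost? And how accurately must ψ be known when the weights are chosen?

For one hidden layer, polynomial rates are available under broad conditions on ψ (Siegel & Xu, 2020; Neufeld & Schmocker, 2024). For deep networks, the natural approach is to emulate one activation function by another. DasGupta and Schnitger (1993) compared smooth and spline activation functions in this way, and Zhang, Lu, and Zhao (2024) emulated rectified linear (ReLU) networks with constant overhead for most activation functions in practical use. See also Kidger and Lyons (2020) and Kratsios et al. (2026). These comparisons use regularity of ψ, typically a point of differentiability near which its graph can be magnified. A general continuous function has no such point, and magnification also enlarges any error in our knowledge of ψ.

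We answer both questions for networks with *shortcut connections*. Every continuous, bounded and nonconstant ψ emulates ReLU networks with an overhead that is logarithmic in the required precision, and this order is the best possible in general. The same weights continue to work if each unit deviates from ψ, in an arbitrary and input dependent way, by at most a fixed amount η smaller than

$$\eta^*(\psi)=\frac12\,\min_{0<\lambda<1}\ \sup_{s,t\in R}\big|\psi(\lambda s+(1-\lambda)t)-\lambda\psi(s)-(1-\lambda)\psi(t)\big|. \tag{1}$$

The permitted deviation does not shrink as the network grows or as the required accuracy increases. From η\*(ψ) on, no nonaffine function on a convex set can be approximated arbitrarily well. For example, logistic units whose outputs may all be wrong by 0.24 are universal approximators, and logistic units whose outputs may be wrong by 0.25 are not. Throughout, the errors occur in the activations only; weights and sums are exact.

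For strictly layered networks, both the logarithmic emulation and the tolerance of errors fail. Thus the architecture does make the activation function almost irrelevant, but only if it contains shortcuts.

## 2. RESULTS

A *network* with input $x=(\xi_1,\dots,\xi_k)\in R^k$, $N$ hidden units and $l$ outputs consists of net inputs and an output of the form

$$z_j=a_j'x+\sum_{i<j}w_{ji}h_i-\theta_j\quad(1\le j\le N),\qquad y=\beta_0+\sum_{j=1}^N\beta_jh_j\in R^l .$$

Here $h_j$ is the value of unit $j$; in a ψ-network, $h_j=\psi(z_j)$. A *connection* is a nonzero coefficient of some $\xi_i$ or $h_i$ in these expressions. The network is *layered* if its units form layers such that the first layer reads only $x$, each later layer reads only its predecessor, and the output reads only the last layer.

To describe imprecise units, we call a family of intervals

$$\Psi(t)=[\psi_-(t),\psi_+(t)],\qquad t\in R,$$

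a *band* if $\psi_-\le\psi_+$ are bounded, $\psi_-$ is lower semicontinuous and $\psi_+$ is upper semicontinuous. A *run* at $x$ is any sequence $h_1,\dots,h_N$ with $h_j\in\Psi(z_j)$ for all $j$. All readers of a unit see the same value $h_j$.

A network approximates $f$ on $X$ *reliably within* ε if $|y-f(x)|\le\varepsilon$ for every $x\in X$ and every run at $x$. On $R^l$ we use the maximum norm. Let $\mathfrak R(\Psi,X)$ be the set of all $f\in C(X)$ which can be approximated reliably within every $\varepsilon>0$.

We call a band *responsive* if $\sup\psi_->\inf\psi_+$, that is, if no number belongs to all the intervals $\Psi(t)$. We call it *nonlinear* if for every $\lambda\in(0,1)$ there are $s,t\in R$ such that

$$\Psi(\lambda s+(1-\lambda)t)\ \cap\ \big(\lambda\Psi(s)+(1-\lambda)\Psi(t)\big)=\emptyset. \tag{2}$$

A number common to all the intervals would lie in both sets, so nonlinear bands are responsive.

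**Theorem 1:** *Let Ψ be a band and let $X\subset R^k$ be nonempty and compact.*

*(a) If Ψ is nonlinear, then $\mathfrak R(\Psi,X)=C(X)$.*

*(b) If Ψ is responsive but not nonlinear, and $X$ is convex, then $\mathfrak R(\Psi,X)$ is the set of affine functions.*

*(c) If Ψ is not responsive, then $\mathfrak R(\Psi,X)$ is the set of constants.*

For a continuous bounded ψ and $\eta\ge0$, write $\Psi_\eta=[\psi-\eta,\psi+\eta]$ and $\omega=\sup\psi-\inf\psi$. The case $\eta=0$ is that of ordinary ψ-networks.

**Theorem 2:** *Let ψ be continuous, bounded and nonconstant. The minimum in (1) is attained. The band $\Psi_\eta$ is nonlinear if and only if $\eta<\eta^*(\psi)$, and responsive if and only if $\eta<\omega/2$. Furthermore,*

$$\omega/4\le\eta^*(\psi)\le\omega/2,$$

*and $\eta^*(\psi)=\omega/4$ whenever ψ is monotone.*

We turn to the number of units. Write $t_+=\max(t,0)$. A ReLU network has *type* $(n,W,L,A)$, where $n,L\ge1$ and $A\ge2$, if

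- it has at most $n$ hidden units and at most $W$ connections;
- no directed path contains more than $L$ hidden units;
- for every net input and every output coordinate, the absolute values of the coefficients, including the constant term, add up to at most $A$.

For $0<\varepsilon\le1/2$, put

$$\Lambda=\log_2(A^L/\varepsilon).$$

**Theorem 3:** *For every nonlinear band Ψ there is a constant $C$ with the following property. Any function computed by a ReLU network of type $(n,W,L,A)$ can be approximated on $[-1,1]^k$ reliably within ε with at most $Cn\Lambda$ hidden units and $C(n+W)\Lambda^2$ connections. In particular, this holds for $\Psi_\eta$ whenever ψ is continuous, bounded and nonconstant and $0\le\eta<\eta^*(\psi)$.*

For average performance, continuity can be dropped at the price of another logarithm.

**Theorem 4:** *Let ψ be a bounded Borel function which is not Lebesgue almost everywhere constant, and let $1\le p<\infty$. There is a constant $C=C(\psi,p)$ with the following property. If the real function $F$ is computed by a ReLU network of type $(n,W,L,A)$ and μ is a probability measure on $[-1,1]^k$, then some ψ-network $g$ with at most $Cn\Lambda(\Lambda+\log n)$ hidden units satisfies $\|F-g\|_{L^p(\mu)}\le\varepsilon$.*

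The next theorem shows that the factor $\log(1/\varepsilon)$ in Theorem 3 and the shortcut connections are both needed.

**Theorem 5:** *Let $0<\varepsilon<1/4$.*

*(a) Let ψ be continuous and bounded, and let $\eta>0$. For $\Psi_\eta$, approximating $((\xi_1)_+,\dots,(\xi_n)_+)$ on $[-1,1]^n$ reliably within ε requires at least $c\,n\log(1/(4\varepsilon))$ hidden units, where $c=c(\psi,\eta)>0$.*

*(b) Let ψ be the Cantor function, extended by 0 to the left and by 1 to the right. A ψ-network which approximates $t_+$ on $[-1,1]$ uniformly within ε has at least $\frac16\log_3(1/(4\varepsilon))$ hidden units. If it is layered, of any depth, then its first layer has at least $\frac18(12\varepsilon)^{-\gamma}$ units, where $\gamma=1-\log2/\log3$.*

*(c) Let ψ be continuous and bounded, and let $0<\eta\le\omega/2$. For $\Psi_\eta$, no layered network approximates $f\in C(X)$, $X$ compact, reliably within less than $(\eta/\omega)(\max f-\min f)$.*

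*Parts (a) and (b) remain true if a linear function of $x$ may be added to the output.*

Finally, every activation function in Theorem 2 attains the classical rate for smooth functions, up to logarithms.

**Corollary:** *Let ψ be continuous, bounded and nonconstant, $0\le\eta<\eta^*(\psi)$, $\alpha>0$ and $0<\varepsilon\le1/2$. For $\Psi_\eta$, every function in the unit ball of the Hölder space of order α on $[0,1]^k$ can be approximated reliably within ε with at most $C\varepsilon^{-k/\alpha}\log^5(1/\varepsilon)$ connections. If ψ is monotone, $\eta>0$ and ε is sufficiently small, then some function in the ball requires at least $c\,\varepsilon^{-k/\alpha}/\log(1/\varepsilon)$ connections. The constants $C,c>0$ depend only on $\psi,\eta,k,\alpha$.*

## 3. DISCUSSION

By Theorem 2, monotone activation functions have the smallest possible threshold relative to their range. The Gaussian $\psi(t)=e^{-t^2}$ has the largest, $\eta^*=1/2$. To see this, keep $\lambda s+(1-\lambda)t=0$ and let $|t|\to\infty$.

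The sine lies in between, with $\omega=2$ and $\eta^*=\sqrt3/2$. Taking $s=t+2\pi j$ shows that the supremum in (1) is at least $2|\sin\pi j\lambda|$, which is at least $\sqrt3$ for some integer $j$. At $\lambda=1/3$ the square of the supremum equals

$$\max_d\big|1-\tfrac13e^{-2id}-\tfrac23e^{id}\big|^2=\max_{|c|\le1}\tfrac49(1-c)^2(4c+5)=3 .$$

Our general proof gives no numerical value for the constant in Theorem 3. For squashing functions there is a direct construction. Fix $\tau>0$ and $0\le\eta<1/4$, and consider the band

$$\psi_-(t)=\mathbf 1_{\{t>\tau\}}-\eta,\qquad \psi_+(t)=\mathbf 1_{\{t\ge-\tau\}}+\eta .$$

If ψ increases continuously from 0 to 1 and $\eta'<\eta$, this band contains $\Psi_{\eta'}$ for large τ.

Suppose that $y$ approximates $u_+$ with error $e=y-u_+=\min(y,y-u)$, where $|e|\le E$. Add two units $b_1,b_2$ with net inputs $5\tau y/E$ and $5\tau(y-u)/E$. Add a third unit $h$ with net input $K(b_1+b_2-3/2)$, where $K(1/2-2\eta)>\tau$. Then:

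- if $e>E/5$, we have $b_1+b_2\ge2-2\eta$, and hence $h>3/4$;
- if $e<-E/5$, we have $b_1+b_2\le1+2\eta$, and hence $h<1/4$;
- in all cases, $|h-1/2|<3/4$.

Consequently $y-\frac45E(h-\frac12)$ has error at most $4E/5$. Starting from $y=0$, we approximate $u_+$ on $[-1,1]$ reliably within ε with $3\lceil\log(1/\varepsilon)/\log(5/4)\rceil$ units. This number does not grow as η approaches the threshold.

Adversarial runs cover rounded activations, bounded noise, and units with fixed but unknown activation functions $\psi_j$ satisfying $\sup|\psi_j-\psi|\le\eta$. Restricting the adversary to continuous $\psi_j$ of this last kind does not raise the threshold. Indeed, the obstruction in the proof of Theorem 1(b) prescribes each $\psi_j$ at no more than three points.

Hornik (1991) asked whether continuity can be omitted for uniform approximation with one hidden layer. For our architecture, Theorem 1 settles the corresponding question for bounded ψ whose set $D$ of continuity points is dense, and hence residual.

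If ψ is constant on $D$, then by induction every unit is constant on a residual set of inputs, and universality fails. Otherwise, take the band formed by the semicontinuous envelopes of ψ. For each λ, the pairs $(s,t)$ for which $s$, $t$ and $r=\lambda s+(1-\lambda)t$ all lie in $D$ are dense. A pair with $\psi(r)$ close to $\sup_D\psi$ and $\psi(t)$ close to $\inf_D\psi$ satisfies (2). So Theorems 1(a) and 3 apply.

Several of our ideas have antecedents. Theorem 6 below is a stable version, for bounded functions, of the theorem of de Leeuw and Katznelson (1963): a point separating space of real continuous functions on a compact set is dense if it contains the constants and is invariant under a continuous nonaffine function. We prove it with the extreme point method of de Branges (1959) and the link between extremality and $L^1$ density in Douglas (1964).

Measuring and subtracting the error of an earlier stage is the principle of the feedforward amplifier (Black, 1928). Exponential accuracy with imperfect comparators is known in analog-to-digital conversion (Daubechies, DeVore, Güntürk, & Vaishampayan, 2006), where, however, the emitted digits are exact. Reliable computation with randomly failing components goes back to von Neumann (1956); for neural models see Maass and Orponen (1998) and Zlokapa et al. (2024). We know of no earlier exact threshold for arbitrarily accurate real outputs under worst case activation errors, and of no earlier logarithmic emulation for all continuous bounded nonconstant activation functions.

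### Concluding Remark

Our networks move the burden of precision from the nonlinear units to the linear operations. Their weights grow as ε decreases, and errors in weights or sums are not corrected. We also do not claim that the dependence on $L\log A$ in Theorem 3, the second logarithm in Theorem 4, or the logarithmic powers in the Corollary are optimal.

## 4. PROOFS

Like Cybenko (1989) and Hornik (1991), we study annihilating measures. Here they live on the space of all inputs *and all runs*, and we select one that is an extreme point. This gives reliable networks of any fixed accuracy. Three such networks, used repeatedly, then yield geometric convergence.

**Theorem 6:** *Let Ψ be a nonlinear band, Ω a compact metric space, and $V$ a linear subspace of $C(\Omega)$ containing the constants. Suppose that for every $v$ in a uniformly dense subset $V_0$ of $V$ there is an $h\in V$ with $h(\zeta)\in\Psi(v(\zeta))$ for all $\zeta\in\Omega$. Then the closure of $V$ contains every $f\in C(\Omega)$ which takes equal values at any two points not separated by $V$.*

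**Proof:** Let $\mathcal K$ be the weak\* compact convex set of signed measures of total variation at most one which annihilate $V$. Suppose that $f$ is not in the closure of $V$. By the Hahn–Banach and Riesz theorems, some member of $\mathcal K$ does not annihilate $f$. By the Krein–Milman theorem, there is then an extreme point σ of $\mathcal K$ with $\int f\,d\sigma\ne0$. Since σ is nonzero and extreme, $\nu=|\sigma|$ has mass one.

We claim that $V$ is dense in

$$H=\Big\{u\in L^1(\nu):\int u\,d\sigma=0\Big\}.$$

Every continuous linear functional on $L^1(\nu)$ has the form $u\mapsto\int u\varphi\,d\sigma$ with $\varphi\in L^\infty(\nu)$. It suffices to show that φ is constant if this functional vanishes on $V$. Since σ annihilates $V$, we may subtract a constant and rescale so that $\int\varphi\,d\nu=0$ and $|\varphi|\le1$. Both measures $(1\pm\varphi)\sigma$ then annihilate $V$ and have total variation one. Their midpoint is σ, so $\varphi=0$ ν-almost everywhere. This proves the claim.

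As $1\in V$, the positive and negative parts of σ each have mass 1/2. Suppose that one of them is not a point mass. Replacing σ by −σ if necessary, we may assume that it is the negative part. Then Ω has a Borel partition $B_0,B_1,B_2$ such that $\sigma=\nu$ on $B_0$, $\sigma=-\nu$ on $B_1\cup B_2$, and

$$\nu(B_0)=\tfrac12,\qquad\nu(B_1)=\tfrac\lambda2,\qquad\nu(B_2)=\tfrac{1-\lambda}2$$

for some $\lambda\in(0,1)$. Choose $s,t$ satisfying (2) for this λ, and put

$$t_0=\lambda s+(1-\lambda)t,\qquad t_1=s,\qquad t_2=t .$$

The function $u$ which equals $t_i$ on $B_i$ belongs to $H$. Hence there are $v_m\in V_0$ converging to $u$ in $L^1(\nu)$ and, after passing to a subsequence, ν-almost everywhere.

Take $g_m\in V$ with $g_m\in\Psi(v_m)$ pointwise, and let $c_{m,i}$ be the ν-average of $g_m$ over $B_i$. Since $\int g_m\,d\sigma=0$,

$$c_{m,0}=\lambda c_{m,1}+(1-\lambda)c_{m,2}.$$

The $g_m$ are uniformly bounded, so we may assume that $c_{m,i}\to c_i$ for each $i$. Almost everywhere on $B_i$, semicontinuity gives

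$$\psi_-(t_i)\le\liminf_m g_m\le\limsup_m g_m\le\psi_+(t_i).$$

By Fatou's lemma, $c_i\in\Psi(t_i)$. But $c_0=\lambda c_1+(1-\lambda)c_2$, which contradicts (2).

Therefore $\sigma=(\delta_\zeta-\delta_{\tilde\zeta})/2$ for two points $\zeta,\tilde\zeta$. These points are not separated by $V$, so $\int f\,d\sigma=0$. This contradiction proves the theorem. ∎

**Proof of Theorem 1:** If Ψ is responsive, there are points $a\ne b$ with $\psi_+(a)<\psi_-(b)$. By semicontinuity, there are $c\in R$ and $\kappa>0$ such that

$$\psi_+\le c-\kappa\ \text{ near }a,\qquad\psi_-\ge c+\kappa\ \text{ near }b. \tag{3}$$

(a) List all affine forms with rational coefficients in $x$ and finitely many of the variables $h_1,h_2,\dots$. Let $z_j$ be the first form on the list which has not yet been used and involves no $h_i$ with $i\ge j$. Every form is eventually used. With $M$ a bound for $|\psi_\pm|$, define

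$$\Omega=\big\{(x,h_1,h_2,\dots)\in X\times[-M,M]^{\mathbb N}:\ h_j\in\Psi(z_j)\text{ for all }j\big\}.$$

By semicontinuity, Ω is closed in the product, and hence compact and metrizable.

Let $V$ be the span of 1 and the coordinate functions $h_j$, and let $V_0$ be their rational span. Every $v\in V_0$ is some $z_j$, so the hypothesis of Theorem 6 holds with $h=h_j$.

Suppose that two points of Ω have different inputs $x$ and $\tilde x$. Some rational affine form in the input takes values near $a$ at $x$ and near $b$ at $\tilde x$. By (3), the corresponding unit separates the two points.

Theorem 6 now shows that for $f\in C(X)$ and $\varepsilon>0$ there are $N$ and $\beta_0,\dots,\beta_N$ such that

$$\Big|f(x)-\beta_0-\sum_{j\le N}\beta_jh_j\Big|\le\varepsilon\quad\text{on }\Omega .$$

Every run of the first $N$ units at a point of $X$ extends to a point of Ω, because all intervals $\Psi(t)$ are nonempty. Thus this finite network approximates $f$ reliably within ε.

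(b) Fix λ for which (2) fails for all $s,t$. Consider any network and any $x,\tilde x\in X$. We construct runs $h$ at $x$ and $\tilde h$ at $\tilde x$ such that $\lambda h+(1-\lambda)\tilde h$ is a run at $\lambda x+(1-\lambda)\tilde x$.

If this has been done for the units before $j$, the three net inputs of unit $j$ have the form $s$, $t$ and $\lambda s+(1-\lambda)t$. The failure of (2) supplies the required $h_j$ and $\tilde h_j$; if $s=t$, we take them equal. The three outputs then satisfy the same linear relation. Hence every $f\in\mathfrak R(\Psi,X)$ satisfies

$$f(\lambda x+(1-\lambda)\tilde x)=\lambda f(x)+(1-\lambda)f(\tilde x)\qquad(x,\tilde x\in X).$$

Repeated subdivision of segments and continuity show that $f$ is affine.

Conversely, let $f$ be affine. Suppose that a network has error $e=y-f(x)$ with $|e|\le E$ in all runs on $X$, where $E>0$. Add a unit $h$ with net input

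$$a+(b-a)\frac{e+E}{2E},$$

which is affine in $x$ and the earlier units. By (3), there is $\tau\in(0,1/2]$, independent of $E$, such that $h-c\ge\kappa$ if $e\ge(1-\tau)E$, and $h-c\le-\kappa$ if $e\le-(1-\tau)E$.

Let $M'\ge\kappa$ bound $|\psi_\pm-c|$, put $\rho=\tau/(2M')$, and replace $y$ by $y-\rho E(h-c)$. This moves $e$ by at most $\tau E/2$. If $|e|\ge(1-\tau)E$, it moves $e$ towards zero by at least $\rho\kappa E$. As $\rho\kappa\le\tau/2$, the new error is at most $(1-\rho\kappa)E$ in all cases. Iterating from $y=0$ gives $f\in\mathfrak R(\Psi,X)$.

(c) If a number lies in every $\Psi(t)$, all units may take that value at every input, and the output is then constant. Conversely, constants are realized by $\beta_0$. ∎

**Proof of Theorem 2:** Let $\Delta(\lambda)$ be the supremum in (1). Clearly $\Delta(\lambda)\le\omega$. Choose $r,t$ with $\psi(r)$ close to $\sup\psi$ and $\psi(t)$ close to $\inf\psi$, and solve $r=\lambda s+(1-\lambda)t$ for $s$. Since $\psi(s)\le\sup\psi$, we obtain $\Delta(\lambda)\ge(1-\lambda)\omega$. By symmetry,

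$$\max(\lambda,1-\lambda)\,\omega\le\Delta(\lambda)\le\omega. \tag{4}$$

As a supremum of continuous functions, Δ is lower semicontinuous. By (4), it tends to its upper bound ω at both ends of $(0,1)$. It therefore attains its minimum, and $\omega/4\le\eta^*\le\omega/2$.

For $\Psi_\eta$, the two intervals in (2) both have radius η. They are disjoint exactly when their centers are more than $2\eta$ apart. Hence $\Psi_\eta$ is nonlinear if and only if $\Delta(\lambda)>2\eta$ for every λ, that is, $\eta<\eta^*$. The criterion for responsiveness is immediate.

If ψ is monotone, $\psi((s+t)/2)$ lies between $\psi(s)$ and $\psi(t)$. Thus $\Delta(1/2)\le\omega/2$, and $\eta^*=\omega/4$. ∎

The difficulty in Theorem 3 is that magnifying a small error drives some units far outside the range in which we control them. Boundedness keeps their outputs in a fixed interval, and a record carried from stage to stage tells the network when to ignore them.

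**Lemma.** *Let Ψ be a nonlinear band. There is a constant $C$ such that, for every $J\ge1$, some network with at most $CJ$ hidden units approximates $u_+$ on $[-1,1]$ reliably within $2^{-J}$. Its output coefficients satisfy $\sum_{j\ge0}|\beta_j|\le C$.*

**Proof:** Let $\chi:R\to[0,1]$ be continuous, equal to 0 on $(-\infty,17/4]$ and equal to 1 on $[9/2,\infty)$. By Theorem 1(a), we can fix the following three networks.

- $\mathcal S$ approximates the identity on $[-13,13]$ reliably within 1/8. Since the band is bounded, its output lies in a fixed interval $[-B,B]$ for *every* real input and every run.
- $\mathcal G$ approximates
 $$G(P,S)=5\chi(P)+(1-\chi(P))\min(S,5)$$
 on $[-2,6]\times[-B,B]$ reliably within 1/8.
- $\mathcal M$ approximates $\min(P,Q)$ on $[-2,6]^2$ reliably within 1/4.

Feeding affine functions of $u$ and of earlier units into copies of these networks gives another network. Each of its runs restricts to a run of each copy at the input which that copy actually receives.

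Start with $y_0=0$, $P_0=0$ and $Q_0=-u$, and write

$$p_j=2^jy_j,\qquad q_j=2^j(y_j-u).$$

Using five new copies at each stage, define

$$d_j=\mathcal M(P_j,Q_j),\qquad y_{j+1}=y_j-2^{-j}d_j,$$

$$P_{j+1}=\mathcal G\big(P_j,\mathcal S(p_{j+1})\big),\qquad Q_{j+1}=\mathcal G\big(Q_j,\mathcal S(q_{j+1})\big).$$

We show that for $|u|\le1$, every run satisfies

$$|\min(p_j,q_j)|\le1,\qquad|P_j-\min(p_j,5)|\le\tfrac14,\qquad|Q_j-\min(q_j,5)|\le\tfrac14. \tag{5}$$

This is clear for $j=0$. Assume it for $j$. Then $P_j,Q_j\in[-2,6]$, and $\min(P_j,Q_j)$ is within 1/4 of $\min(p_j,q_j)$. Hence

$$|d_j-\min(p_j,q_j)|\le\tfrac12,\qquad|d_j|\le\tfrac32 .$$

Since $p_{j+1}=2(p_j-d_j)$ and $q_{j+1}=2(q_j-d_j)$, the first inequality of (5) holds for $j+1$. In particular, $p_{j+1}\ge-1$.

Let $S\in[-B,B]$ be the output of $\mathcal S$ at $p_{j+1}$.

- If $\chi(P_j)>0$, then $P_j>17/4$, so $p_j>4$ and $p_{j+1}>5$. Thus $5=\min(p_{j+1},5)$.
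- If $\chi(P_j)<1$, then $P_j<9/2$, so $p_j<19/4$ and $p_{j+1}<13$. Thus $\min(S,5)$ is within 1/8 of $\min(p_{j+1},5)$.

Every term with positive weight in the convex combination $G(P_j,S)$ is therefore within 1/8 of $\min(p_{j+1},5)$. Adding the error of $\mathcal G$ gives the second inequality of (5) for $j+1$. The third follows in the same way.

Finally, $y_J-u_+=2^{-J}\min(p_J,q_J)$, so the error is at most $2^{-J}$. As $y_J=-\sum_{j<J}2^{-j}d_j$, the absolute sum of the output coefficients is at most twice that of $\mathcal M$. ∎

**Proof of Theorem 3:** Put

$$K=2A^L,\qquad\delta=\varepsilon A^{-L-1},\qquad J=\lceil\log_2(K/\delta)\rceil\le4\Lambda .$$

Dividing the input of the network in the Lemma by $K$ and multiplying its output by $K$ gives a module which approximates $u_+$ on $[-K,K]$ reliably within δ. Replace each ReLU unit by a copy of this module.

The *level* of a ReLU unit is the largest number of hidden units on a path ending in it. For $x\in[-1,1]^k$, induction shows that the net input and the value of an original unit of level $i$ have modulus at most $A^i$.

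We claim that in every run the corresponding module has error at most $\delta(A^i-1)$. By induction, its input has error at most $A\delta(A^{i-1}-1)\le1$, and so lies in $[-K,K]$. Since $u_+$ is 1-Lipschitz, the error of its output is at most

$$A\delta(A^{i-1}-1)+\delta\le\delta(A^i-1).$$

The error of each network output is thus at most $\delta A^{L+1}=\varepsilon$.

There are $O(nJ)$ hidden units. If an original unit has $d$ incoming connections, each of the $O(J)$ units in its module has $O((d+1)J)$ incoming connections. Each original output connection becomes $O(J)$ connections. The total is $O((n+W)J^2)$. ∎

**Proof of Theorem 4:** Let $M=\sup|\psi|$. By Lebesgue's differentiation theorem, there is $\tau>0$ for which the continuous function

$$\phi(t)=\frac1\tau\int_0^\tau\psi(t+s)\,ds$$

is nonconstant. Put $\eta=(\sup\phi-\inf\phi)/5$. By Theorems 2 and 3, a network with $N=O(n\Lambda)$ units approximates $F$ reliably within $\varepsilon/2$ for the band $[\phi-\eta,\phi+\eta]$. Replace its $j$th unit by the average

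$$h_j=\frac1T\sum_{i=1}^T\psi(z_j+U_{ji}),$$

where the $U_{ji}$ are independent and uniform on $[0,\tau]$. This gives a random ψ-network $g$ with $NT$ units.

Fix $x$. The net input $z_j$ depends only on the shifts belonging to earlier units. Conditionally on these, $h_j$ is an average of $T$ independent variables in $[-M,M]$ with mean $\phi(z_j)$. The inequality of Hoeffding (1963) gives

$$\Pr\big(|h_j-\phi(z_j)|>\eta\big)\le2e^{-T\eta^2/(2M^2)}.$$

Unless one of these $N$ events occurs, the averages form a run, and $|g(x)-F(x)|\le\varepsilon/2$.

Whatever the shifts are, $|h_j|\le M$. The coefficient bound in the Lemma therefore gives $|g(x)-F(x)|\le C_1A^{L+1}$, with $C_1$ depending only on ψ. By Fubini's theorem,

$$\mathrm E\int|g-F|^p\,d\mu\le(\varepsilon/2)^p+2Ne^{-T\eta^2/(2M^2)}\big(C_1A^{L+1}\big)^p .$$

Some $T=O(\Lambda+\log n)$ makes the last term at most $(\varepsilon/2)^p$. At least one choice of the shifts then satisfies $\|g-F\|_{L^p(\mu)}\le\varepsilon$. ∎

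**Proof of Theorem 5:** In (a) and (b), we allow a linear term $Bx$ in the output.

(a) Every interval $\Psi_\eta(t)$ contains an integer multiple of $2\eta$. Consider only runs using such values. Each unit then takes at most $K$ values, where $K\ge2$ depends only on ψ and η. If $F$ is the target, the range of $F(x)-Bx$ is therefore covered by $K^N$ cubes of side $2\varepsilon$.

On the $2^n$ unit cubes into which the coordinate hyperplanes divide $[-1,1]^n$, this map equals $(\mathrm{diag}(d)-B)x$, where $d$ ranges over $\{0,1\}^n$. The determinant is affine in each $d_i$, and the coefficient of $d_1\cdots d_n$ is one. Hence

$$\sum_{d\in\{0,1\}^n}(-1)^{n-d_1-\dots-d_n}\det(\mathrm{diag}(d)-B)=1 .$$

One of these determinants has modulus at least $2^{-n}$. Comparing volumes gives $K^N(2\varepsilon)^n\ge2^{-n}$, which proves (a).

(b) The function ψ is locally constant off the Cantor set $\mathcal C$. We first observe:

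(∗) If a nondegenerate compact interval $I$ is divided into $3^m$ equal closed parts, at most $8\cdot2^m$ of them meet $\mathcal C$.

To see this, choose $i\in\mathbb Z$ with $3^{i-1}<|I|\le3^i$, and cover $I$ by two triadic intervals of length $3^i$. The open middle third of any triadic interval misses $\mathcal C$. So $I\cap\mathcal C$ is covered by $2\cdot2^m$ intervals of length $3^{i-m}$. Each of these meets at most four parts, which proves (∗).

On one of the intervals $[-1,0]$ and $[0,1]$, call it $I_0$, the slope of $t_+$ differs from $B$ by at least 1/2. If all units are constant on a subinterval of $I_0$ of length $r$, then the error is at least $r/4$.

On an interval where the units before $j$ are constant, $z_j$ is affine. Since $8\cdot2^6<3^6$, (∗) gives a subinterval of relative length $3^{-6}$ on which unit $j$ is constant too. Hence $\varepsilon\ge3^{-6N}/4$, which is the first assertion.

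Now suppose that the network is layered and has $N_1$ units in its first layer. Let $m\ge0$ be the largest integer with $3^{-m}>4\varepsilon$, and divide $I_0$ into $3^m$ equal parts. On each part some unit of the first layer must be nonconstant, for otherwise all units would be constant there. By (∗), $8\cdot2^mN_1\ge3^m$. As $3^m\ge1/(12\varepsilon)$, we obtain

$$N_1\ge\tfrac18\,3^{\gamma m}\ge\tfrac18(12\varepsilon)^{-\gamma}.$$

(c) Suppose that a layered network approximates $f$ reliably within $E$. Let $g$ be its output when all units use ψ exactly, and put $S=\sum_{j\ge1}|\beta_j|$. The units of the last layer can be perturbed independently, so both $g(x)+\eta S$ and $g(x)-\eta S$ are possible outputs. Therefore $|g-f|\le E-\eta S$, and in particular $S\le E/\eta$. It follows that

$$\max f-\min f\le S\omega+2(E-\eta S)=2E+S(\omega-2\eta)\le E\omega/\eta .\qquad∎$$

**Proof of the Corollary:** We use the following consequence of Theorem 5 in Schmidt-Hieber (2020). Every function in the unit Hölder ball of order α on $[0,1]^k$ is uniformly within $\varepsilon/2$ of a ReLU network with $O(\log(1/\varepsilon))$ layers and $O(\varepsilon^{-k/\alpha}\log(1/\varepsilon))$ nonzero parameters, all of modulus at most one. The constants depend only on $k$ and α.

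After unused units are deleted, we can take $n$, $W$ and $A$ to be $O(\varepsilon^{-k/\alpha}\log(1/\varepsilon))$. Thus $\Lambda=O(\log^2(1/\varepsilon))$, and Theorem 3 gives the upper bound.

For the lower bound we count as in Baum and Haussler (1989). Sums of disjoint scaled bumps show that, for small ε, there are $P\ge c\,\varepsilon^{-k/\alpha}$ points at which functions in the ball take every pattern of values $\pm2\varepsilon$. Since ψ is bounded and monotone, some function

$$\phi(t)=c_0+\sum_{i=1}^Kc_i\mathbf 1_{\{t>t_i\}}$$

lies within η of it. If $W$ connections suffice for the whole ball, φ-networks with at most $W$ connections therefore realize all $2^P$ sign patterns on these points.

We may assume that $W\le P$. Deleting units without outgoing connections leaves at most $W$ units, and there are $(W+k+1)^{O(W)}$ connection patterns.

Fix a connection pattern and the values of the units before $j$ at the $P$ points. If unit $j$ has $d_j$ incoming connections, its values are determined by which of $KP$ affine functions of its $d_j+1$ parameters are positive. There are at most $(KP+1)^{d_j+1}$ possibilities. The signs of the output are counted in the same way. Hence

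$$2^P\le(W+k+1)^{O(W)}(KP+1)^{2W+1},$$

so that $W\ge c'P/\log P$. This is the required bound. ∎
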